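\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}

\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}

\title{A Short Proof of the Predictive Characterization\\ of Markov Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetries of a stochastic process can often be read from its predictive distributions. Fortini and Petrone showed that a discrete valued process is Markov exchangeable exactly when its predictions depend on the past through the transition counts and are unchanged by switches of future blocks with no states in common. We give a short proof of this result, which uses one rearrangement of strings and no case analysis. The induction removes a state from either end of a string, and this forces the blocks of a shortest counterexample to be disjoint. No recurrence or positivity is assumed. We also compare the two forms in which the switch condition was originally given. They agree when a certain cancelled factor is nonzero, and an example shows that without this proviso only one of them characterizes Markov exchangeability.
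\end{abstract}

\section{Introduction}\label{sec:intro}

The law of a process can be specified by saying, at each time, how the next observation is predicted from the previous ones. One then wants to recognize, from the predictive rule, whether the law has a given symmetry. For exchangeability, this was done by Fortini, Ladelli and Regazzini \cite{FLR}. For Markov exchangeability, it is the main theorem of Fortini and Petrone (\cite{FP}, Theorem 2 and Remark 1). The purpose of this paper is to give a simpler proof of their theorem.

The question matters in Bayesian statistics because, by a theorem of Diaconis and Freedman \cite{DF}, a recurrent Markov exchangeable process is a mixture of Markov chains. A predictive rule with these two properties thus determines a prior on the transition matrix. Zabell \cite{Zabell} obtains Dirichlet priors along these lines. Muliere, Secchi and Walker \cite{MSW} use reinforced urns, and Diaconis and Rolles \cite{DR} use edge reinforced random walks to obtain priors for reversible chains. See \cite{FPreview}, Section 4.3, for a review.

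The theorem involves two conditions: the transition counts are sufficient for predicting the next state, and two future blocks can be switched without changing their predictive probability. Its strength, and its difficulty, is that the second condition is only required for blocks on \emph{disjoint} sets of states. The only proof known to us is the original one. It proceeds by induction on the length of a path, deleting the last state. To produce disjoint blocks, it orders the suffixes of equivalent paths and determines the shape of the minimal ones in certain classes. This takes three lemmas, the last of which is proved in an appendix through seven cases and ten rearrangements. Three kinds of switch are then treated separately.

We keep from \cite{FP} the induction on length and the comparison of last transitions. The change is to prove that equivalent strings have equal probability \emph{after every past}, so that the first state can be deleted as well as the last. For a shortest pair violating this statement, no equivalent string can begin like one member of the pair and end like the other. If the blocks overlapped, one switch would produce such a string. Disjointness therefore comes from the induction itself, and neither the ordering of suffixes nor the description of the minimal ones is needed.

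\medskip

Section \ref{sec:prelim} sets the notation and recalls related work on block switches. The theorem is stated and proved in Section \ref{sec:pred}, with the switch condition in the form used in the proof in \cite{FP}, namely conditions $bi)$--$biii)$ of Remark 1 there. The statement of Theorem 2 in \cite{FP} uses slightly longer strings, and that remark identifies the two forms by cancelling a common factor. In Section \ref{sec:complete} we deduce the theorem in the longer form whenever this factor is nonzero, and show that in that form it can fail when the factor vanishes. None of our proofs relies on a result from the literature.

\section{Notation and preliminary results}\label{sec:prelim}

\subsection{Markov exchangeability}

Throughout, $\bX=(X_n,n\geq 0)$ is a process with values in a finite or countable set $S$ and with a fixed initial state $x_0$. Bold lower case letters are finite strings of states, possibly empty, and $\{\bx\}$ is the set of states occurring in $\bx$. For a non-empty string $\bz=(z_0,\dots,z_n)$, put
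\[
p(\bz)=P(X_0=z_0,\dots,X_n=z_n),
\]
and, if $p(\bz)>0$, put $p(\by\mid\bz)=p(\bz,\by)/p(\bz)$. Unlike in \cite{FP}, the initial state is part of the argument of $p$; thus $p(\bz)=0$ if $z_0\neq x_0$.

The transitions of $\bz$ are the pairs $(z_{l-1},z_l)$, $1\leq l\leq n$. Non-empty strings $\bz$ and $\bz'$ are called \emph{equivalent}, in symbols $\bz\sim\bz'$, when they start at the same state and have the same transitions, counted with multiplicity. \emph{Markov exchangeability} of $\bX$ means that $p$ is constant on equivalence classes.

Equivalent strings clearly have equal length. They also have the same last state, since the number of transitions into a state $y$ minus the number out of $y$ equals $1_{\{z_n=y\}}-1_{\{z_0=y\}}$. Hence equivalence is preserved when the same state is prefixed, or appended, to both strings. It is also preserved when the first entries are deleted, provided that the first transitions agree, and when the last entries are deleted, provided that the last transitions agree.

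\subsection{Block switches}

We use only one rearrangement. If $j$ is the first entry of $(\bw,i)$, so that $j=i$ when $\bw$ is empty, then
\begin{equation}\label{eq:switch}
(\bx,i,\bu,\bw,i,\bv,j)\;\sim\;(\bx,i,\bv,\bw,i,\bu,j).
\end{equation}
Indeed, the transitions on either side are those of $(\bx,i)$, $(i,\bu,j)$, $(\bw,i)$ and $(i,\bv,j)$ taken together. We call (\ref{eq:switch}) a \emph{switch}, and a \emph{disjoint switch} if $\{i\},\{\bu\},\{\bv\},\{\bw\}$ are pairwise disjoint. There is no restriction on $\bx$.

It is well known that equivalent strings are connected by a sequence of switches, performed anywhere in the string and with no disjointness requirement; see \cite{DF}, Section 4. Versions of this fact are due to Th\'erien and Weiss \cite{TW}, in the language of congruences on paths, to Pevzner \cite{Pevzner}, for words with the same $q$-grams, and to Karhum\"aki, Puzynina, Rao and Whiteland (\cite{KPRW}, Proposition 3.3), for $k$-abelian equivalence. Disjoint switches appear in the work of Li and Xie (\cite{LX}, Theorem 2). They show that a string which is not alone in its equivalence class, while each of its proper segments is, must be one side of a disjoint switch. Their result does not concern connecting two given strings, but it is an earlier instance of the principle used below, that minimality at both ends forces disjointness.

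\section{Predictive conditions for Markov exchangeability}\label{sec:pred}

A condition on predictive probabilities is always understood to be imposed only when the conditioning strings have positive probability.

\begin{thrm}[Fortini and Petrone \cite{FP}]\label{th:main}
The process $\bX$ is Markov exchangeable if and only if it satisfies the following two conditions:
\begin{description}
\item[$a)$] $p(y\mid\bz)=p(y\mid\bz')$ whenever $y\in S$ and $\bz\sim\bz'$;
\item[$b^*)$] $p(\bu,\bw,i,\bv,j\mid\bx,i)=p(\bv,\bw,i,\bu,j\mid\bx,i)$ whenever $\{i\},\{\bu\},\{\bv\},\{\bw\}$ are pairwise disjoint and $j$ is the first entry of $(\bw,i)$.
\end{description}
\end{thrm}

\noindent{\bf Remark 1}. Condition $b^*)$ is the list $bi)$--$biii)$ of \cite{FP} written as one formula. For $\bw$ empty it is $bii)$, of which $bi)$ is the case where $\bv$ is empty too. For $\bw$ non-empty it is $biii)$.

\medskip

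\noindent{\bf Remark 2}. Ignoring null conditioning strings gives the sufficiency part its strongest form. Nothing is lost in the necessity part. If every string equivalent to a null string is null, as under Markov exchangeability, we may complete the predictive rule by letting the process stay forever at the last state of a null conditioning string. Then $a)$ and $b^*)$ hold for null conditioning strings too, and so does condition $b)$ of Section \ref{sec:complete}.

\medskip

The combinatorial content of the theorem is the following lemma.

\begin{lemma}\label{lem}
Let $\approx$ be an equivalence relation on non-empty strings such that
\begin{description}
\item[$(i)$] $\bz\approx\bz'$ implies $(y,\bz)\approx(y,\bz')$ and $(\bz,y)\approx(\bz',y)$ for every $y\in S$;
\item[$(ii)$] the two sides of every disjoint switch are related by $\approx$.
\end{description}
Then $\bz\sim\bz'$ implies $\bz\approx\bz'$.
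\end{lemma}

\noindent{\sc Proof.}
Suppose not. Call $(\bz,\bz')$ \emph{critical} if $\bz\sim\bz'$, $\bz\not\approx\bz'$, and the common length is as small as possible. Take a critical pair. If two strings equivalent to $\bz$ have the same first transition, or the same last transition, then they are related by $\approx$: delete the first or the last entry, use minimality, and restore the entry by $(i)$.

In particular, $\bz$ and $\bz'$ end with different transitions, say $(k,j)$ and $(k',j)$ respectively. The transition $(k',j)$ also occurs in $\bz$. Cutting $\bz$ there, we get
\[
\bz=(\br,\bs,j),\qquad\text{where $\br$ ends at $k'$, and $\bs$ starts at $j$ and ends at $k$.}
\]
We claim that, for every critical pair and every such cut,
\begin{equation}\label{eq:claim}
\text{the first entry of $\br$ lies in $\{\bs\}$, and no later entry of $\br$ does.}
\end{equation}
If no entry of $\br$ were in $\{\bs\}$, no transition of $\bz$ would lead out of $\{\bs\}$. But $\bz'$, which has the same transitions, would visit $k\in\{\bs\}$ and later $k'\notin\{\bs\}$, and this is impossible. So consider any entry $i$ of $\br$ that lies in $\{\bs\}$, and write
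\[
\br=(\bx,i,\bu),\qquad \bs=(\bw,i,\bv)\quad\text{with } i\notin\{\bw\}.
\]
Then $\bz$ is the left side of (\ref{eq:switch}). The right side, say $\bz^*$, ends with $(k',j)$, and therefore $\bz^*\approx\bz'$. If $\bx$ were non-empty, $\bz^*$ would also have the same first transition as $\bz$, giving $\bz\approx\bz^*\approx\bz'$. Hence $\bx$ is empty, and (\ref{eq:claim}) is proved.

We now have
\[
\bz=(i,\bu,\bw,i,\bv,j),\qquad \bz^*=(i,\bv,\bw,i,\bu,j),
\]
and (\ref{eq:claim}) gives $\{\bu\}\cap\{\bw,i,\bv\}=\emptyset$. Since $\bz^*\approx\bz'$, the pair $(\bz^*,\bz)$ is critical too. Applying (\ref{eq:claim}) to it, with $\bz^*$ cut after $(i,\bv)$, gives $\{\bv\}\cap\{\bw,i,\bu\}=\emptyset$. As $i\notin\{\bw\}$, the switch is disjoint. By $(ii)$, $\bz\approx\bz^*\approx\bz'$, a contradiction.
\hfill$\diamond$

\bigskip

\noindent{\sc Proof of Theorem \ref{th:main}.}
In both $a)$ and $b^*)$, the two sides are ratios whose numerators, and whose denominators, are values of $p$ at equivalent strings. The conditions are therefore necessary.

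Conversely, assume $a)$ and $b^*)$. Define an equivalence relation by
\[
\bz\approx\bz'\quad\Longleftrightarrow\quad \bz\sim\bz'\ \text{ and }\ p(\bx,\bz)=p(\bx,\bz')\ \text{ for every string }\bx .
\]
It is preserved by prefixing a state, because $\bx$ is arbitrary. It is preserved by appending a state $y$: if the common value $p(\bx,\bz)=p(\bx,\bz')$ is zero, so are $p(\bx,\bz,y)$ and $p(\bx,\bz',y)$, and otherwise these are equal by $a)$. Thus $(i)$ holds. Multiplying $b^*)$ by $p(\bx,i)$ shows that the two sides of a disjoint switch have the same probability; this is trivial if $p(\bx,i)=0$. Since a disjoint switch remains one when a string is prefixed, $(ii)$ holds. By Lemma \ref{lem}, $\bz\sim\bz'$ implies $\bz\approx\bz'$, and taking $\bx$ empty we obtain $p(\bz)=p(\bz')$.
\hfill$\diamond$

\section{Predictive conditions on complete blocks}\label{sec:complete}

In the statement of Theorem 2 of \cite{FP}, both strings in $b^*)$ are continued along $\bw$ until they return to $i$. The condition then reads:
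\begin{description}
\item[$b)$] $p(\bu,\bw,i,\bv,\bw,i\mid\bx,i)=p(\bv,\bw,i,\bu,\bw,i\mid\bx,i)$ whenever $\{i\},\{\bu\},\{\bv\},\{\bw\}$ are pairwise disjoint.
\end{description}
Remark 1 of \cite{FP} passes from $b)$ to $b^*)$ by dividing by the predictive probability of the added states. This presupposes that the divisor is nonzero, that is:
\begin{description}
\item[$c)$] for strings as in $b^*)$, $p(\bx,i,\bu,\bw,i,\bv,j)>0$ implies $p(\bx,i,\bu,\bw,i,\bv,\bw,i)>0$.
\end{description}
The added transitions are those of $(\bw,i)$, which have already been made. So $c)$ holds for every rule under which an observed transition remains possible. This includes all strictly positive rules, as well as the edge reinforced walks, reinforced urns and colored walks considered in \cite{FP}.

\begin{cor}\label{cor}
Every Markov exchangeable process satisfies $a)$ and $b)$. Conversely, under $c)$, conditions $a)$ and $b)$ imply Markov exchangeability.
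\end{cor}

\noindent{\sc Proof.}
Let $\bz,\bz'$ be the two sides of a disjoint switch (\ref{eq:switch}), and write $(\bw,i)=(j,\bt)$. Condition $b)$ states that $p(\bz,\bt)=p(\bz',\bt)$. It is necessary because $(\bz,\bt)\sim(\bz',\bt)$, and $a)$ is necessary by Theorem \ref{th:main}.

For the converse, it is enough to check $b^*)$, that is, $p(\bz)=p(\bz')$. We may assume that one of these, say $p(\bz)$, is positive. By $b)$ and $c)$, $p(\bz',\bt)=p(\bz,\bt)>0$. Applying $a)$ to the entries of $\bt$ in turn gives $p(\bt\mid\bz')=p(\bt\mid\bz)>0$. Dividing the first equality by the second yields $p(\bz')=p(\bz)$.
\hfill$\diamond$

\medskip

Condition $c)$ cannot simply be omitted from the corollary. For arbitrary processes, the theorem of \cite{FP} must therefore be read with $bi)$--$biii)$, as in Theorem \ref{th:main}.

\begin{exa}{\bf A vanishing factor}.
{\em Let $S=\{0,1,2,3\}$ and $x_0=0$, and let
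\[
\bX=\begin{cases}
(0,1,0,2,1,3,3,3,\dots)&\text{with probability }1/3,\\
(0,2,1,0,1,3,3,3,\dots)&\text{with probability }2/3.
\end{cases}
\]
The strings $(0,1,0,2,1)$ and $(0,2,1,0,1)$ are equivalent and have different probabilities, so $\bX$ is not Markov exchangeable. Condition $b^*)$ detects this, with $i=0$, $\bw=(1)$, $\bv=(2)$ and $\bx,\bu$ empty.

Nevertheless, $a)$ and $b)$ hold. Two distinct equivalent strings of positive probability are initial segments of the two paths, with the same length and the same last state. They thus have at least five entries, and both are followed by $3$ with probability one. This gives $a)$. In $b)$, each side requires at least three visits to $i$, counting the one that ends the conditioning string. If $i\neq3$, both sides are therefore zero. If $i=3$, both sides equal one when $\bu,\bv,\bw$ are all empty, and zero otherwise.

The example does not depend on our treatment of null conditioning strings. A string equivalent to an initial segment of one of the two paths is again such a segment. By Remark 2, the predictive rule can be completed so that $a)$ and $b)$ hold for all conditioning strings.}
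\end{exa}

\end{document}
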